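\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\U{\mathbb U}
\def\shd{\mathcal D}\def\she{\mathcal E}\def\shf{\mathcal F}\def\shj{\mathcal J}
\def\shk{\mathcal K}\def\shp{\mathcal P}\def\scrs{\mathscr S}

\title{An inertial entropy penalized approach for stochastic optimization with constraints in law. The optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
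\maketitle

\begin{abstract}
Bourdais, Oudjane and Russo approximate stochastic control problems with a convex constraint in law by an entropy penalized problem. They show that an alternating procedure converges to its value under a Stability Condition. We add to this procedure an inertial term with quadratic friction, computed pointwise. For an arbitrary convex constraint, in the presence of jumps and without the Stability Condition, the error after $k$ iterations becomes $O(1/k^2)$, whereas the worst case without inertia is of order $1/k$. The leading constant does not depend on the constraint, the cost or the jumps. We also prove that no deterministic method based on the same constrained subproblem has a better order, and that the exponential dependence of our constant on the size of the drift is unavoidable.
\end{abstract}

\noindent{\bf 2020 AMS-classification}: 49M37; 93E20; 60H10; 90C25; 90C60.

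\section{Introduction}

Constraints on the law of a controlled process appear in stochastic optimal transport \cite{MT,TT}, in the Schr\"odinger problem and in the management of power systems. Bourdais, Oudjane and Russo \cite{BOR} gather these situations in the formulation
\begin{equation}\label{eq:original}
J^*:=\inf\{J(\nu):\P^\nu\in\shk\},\qquad J(\nu):=\E^{\P^\nu}\Big[\int_0^Tf(t,X_t,\nu_t)dt\Big].
\end{equation}
Here $\P^\nu$ is the law of a jump diffusion with controlled drift $b(t,X_t,\nu_t)$ and volatility $\sigma(t,X_t)$, and $\shk$ is a convex set of laws on the path space. They approximate \eqref{eq:original} by
\begin{equation}\label{eq:penalized}
\shj^*_\epsilon:=\inf_{\Q\in\shk,\ \nu}\shj_\epsilon(\Q,\nu),\qquad
\shj_\epsilon(\Q,\nu):=\E^{\Q}\Big[\int_0^Tf(t,X_t,\nu_t)dt\Big]+\frac1\epsilon H(\Q|\P^\nu),
\end{equation}
where $H$ is the relative entropy. Minimizing in $\Q$ is an entropic projection on $\shk$, and minimizing in $\nu$ is a pointwise operation on the drift of $\Q$. Their main result, Theorem 4.9 in \cite{BOR}, says that the values obtained by alternating these two steps decrease to $\shj^*_\epsilon$, provided that a Stability Condition holds. It gives no rate. The rate $O(1/k)$ is proved in \cite{BOR0} when there is neither a constraint nor a jump.

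We keep both steps and only shift the drift to which the pointwise step is applied. If $v$ is the last variation of the normalized drift $\sigma^{-1}b$ at a given time and trajectory, the shift there is
\begin{equation}\label{eq:shift}
(1-4\sqrt T\,|v|)^+\,v .
\end{equation}
The constrained subproblem is still solved once per iteration, and there is no parameter to tune. In the Markovian examples of \cite{BOR} the controls remain Markovian.

Our first contribution is Theorem \ref{th:main}. Under weaker assumptions than those of Theorem 4.9 in \cite{BOR}, the iterates $(\Q^k,u^k)$ verify
\[
\shj_\epsilon(\Q^k,u^k)-\shj_\epsilon^*\le c\Big(\frac{e^{48\Lambda^2}}{\epsilon k^2}+\frac{T|f|_\infty+\shj^*_\epsilon}{k^3}\Big),
\]
where $c$ is a numerical constant and $\Lambda/\sqrt T$ is the diameter of the set of normalized drifts. For Problem \eqref{eq:original}, the accuracy guaranteed after $k$ iterations improves from $k^{-1/2}$ to $k^{-1}$. Our second contribution is that this bound is sharp. Without inertia the worst case is of order $1/k$, even for a prescribed Gaussian terminal law (Proposition \ref{prop:plain}). No deterministic method which accesses $\shk$ through the constrained subproblem improves on the order $1/k^2$, or reaches it with a constant subexponential in $\Lambda^2$ (Theorem \ref{th:lower}). As in \cite{BOR}, the subproblems are supposed to be solved exactly.

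Let us situate these results. The rate $O(1/k)$ for alternating minimization follows from the three and four points properties of Csisz\'ar and Tusn\'ady \cite{CT}, see \cite{LAF}. It is also the rate of mirror descent for functions which are smooth relative to the entropy \cite{AKL}. In a Hilbert space, inertia raises it to $O(1/k^2)$ \cite{Nes,BT}. Under relative smoothness alone this is impossible \cite{DTAB}, even for the entropy on a simplex, as Aguirre and Ostrovskii \cite{AO} recently proved. The accelerated Bregman methods of \cite{HRX,CLW,Sci} accordingly need an additional scaling inequality, or give bounds which are only known a posteriori. In stochastic control, \cite{BCRW} proves exponential convergence of mirror flows on path laws for uniformly convex costs and unconstrained drifts. For a prescribed terminal law, \cite{BDKR} proves geometric convergence of an implicit dual scheme when the transport cost is strictly convex and the iterates and an optimal potential exist. We require no strict convexity, no multiplier and no minimizer.

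Two ideas are borrowed from Hilbertian optimization. Frictions depending on the velocity are studied by Attouch, Bo\c t and Csetnek \cite{ABC}. Combining an energy inequality with a second order inequality for the distance to a solution goes back at least to Alvarez and Attouch \cite{AA}. The difficulty specific to \eqref{eq:penalized} is that each of these inequalities is written under a different probability measure. The friction in \eqref{eq:shift} dissipates a third moment of the velocity. We show that this moment pays for the passage from one iterate to the next, and also from an iterate to an arbitrary competitor.

Section \ref{sec:not} recalls the tools that we use, and Section \ref{sec:pen} studies the two subproblems. Section \ref{sec:min} contains the procedure and the main theorem. Section \ref{sec:ex} is devoted to examples and lower bounds. Two standard computations are placed in the Appendix.

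\section{Notations and classical results}\label{sec:not}

\begin{itemize}
\item $\Omega=D([0,T],\R^d)$ carries the canonical process $X$ and its right-continuous filtration $(\shf_t)$. The set of probability measures on $\Omega$ is $\shp(\Omega)$.
\item For $\R^d$-valued processes, $\langle h,h'\rangle_\Q:=\E^\Q[\int_0^Th_t\cdot h'_t\,dt]$ and $\|h\|_\Q^2:=\langle h,h\rangle_\Q$.
\item If $B$ is a Brownian motion and $h$ is bounded and progressively measurable, we set $\she(h,B):=\exp(\int_0^Th_t\cdot dB_t-\frac12\int_0^T|h_t|^2dt)$.
\item The letter $c$ denotes positive numerical constants, which may change from line to line.
\end{itemize}
The map $H(\cdot|\P)$ is lower semicontinuous for the total variation distance. When $H(\Q|\P)$ and $\E^\P[e^Y]$ are finite, the Donsker--Varadhan inequality reads
\begin{equation}\label{eq:DV}
\E^\Q[Y]\le H(\Q|\P)+\log\E^\P[e^Y].
\end{equation}
The next lemma is classical, see \cite{Leo}. Its short proof is recalled in the Appendix.

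\begin{lemma}\label{lem:girsanov}(Girsanov under finite entropy).
Let $B$ be a $d$-dimensional $(\P,\shf_t)$-Brownian motion and let $H(\Q|\P)<+\infty$. There is a progressively measurable $\gamma$, unique $dt\otimes d\Q$-a.e., such that $B-\int_0^\cdot\gamma_tdt$ is a $\Q$-Brownian motion. We have $\frac12\|\gamma\|_\Q^2\le H(\Q|\P)$ and, for every bounded progressively measurable $h$,
\begin{equation}\label{eq:change}
H\big(\Q\,|\,\she(h,B)\P\big)=H(\Q|\P)+\tfrac12\|\gamma-h\|_\Q^2-\tfrac12\|\gamma\|_\Q^2.
\end{equation}
\end{lemma}

The following result is due to Tops\o e \cite{Top}, see also \cite{Csi}.

\begin{theorem}\label{th:projection}(Generalized entropic projection).
Let $\shk\subset\shp(\Omega)$ be convex and let $\Pi\in\shp(\Omega)$ be such that $\inf_\shk H(\cdot|\Pi)<+\infty$. There is a unique $\Q^\Pi\in\shp(\Omega)$ such that
$H(\Q|\Pi)\ge\inf_\shk H(\cdot|\Pi)+H(\Q|\Q^\Pi)$ for all $\Q\in\shk$.
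\end{theorem}

We also need a particular case of Proposition 7.50 in \cite{BS}.

\begin{theorem}\label{th:selection}(Measurable selection).
Let $Z,\U$ be Polish spaces and let $\varphi:Z\times\U\to\R$ be Borel. If $\varphi(z,\cdot)$ has a minimizer for every $z$, then a minimizer can be chosen as a universally measurable function of $z$.
\end{theorem}

\section{The penalized problem and its two subproblems}\label{sec:pen}

\subsection{Description of the problem}

The data are those of \cite{BOR}: a closed subset $\U$ of a Euclidean space, Borel functions $b(t,x,u)\in\R^d$, $\sigma(t,x)\in\R^{d\times d}$ and $f(t,x,u)\in\R$, a L\'evy kernel $L(t,x,dq)$, an initial law $\eta_0$, a convex set $\shk\subset\shp(\Omega)$ and $\epsilon>0$. A \emph{control} is a progressively measurable $\U$-valued process $\nu$. A law solves the martingale problem associated with $\nu$ if $X_0\sim\eta_0$ and $X$ is a semimartingale with differential characteristics $(b(t,X_t,\nu_t),\sigma\sigma^\top(t,X_t),L(t,X_{t-},dq))$ for the truncation $q\mathbf 1_{\{|q|\le1\}}$.

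\begin{hyp}\label{hyp:bounded}(Bounded data and ellipticity).
The functions $b$ and $f$ are bounded, $f\ge0$, and $\sigma\sigma^\top\ge c_\sigma I_d$ for some $c_\sigma>0$.
\end{hyp}

We normalize the drift by setting
\[
a:=\sigma^{-1}b,\qquad a^\nu_t:=a(t,X_t,\nu_t),\qquad
\Lambda:=\sqrt T\sup_{t,x,u,u'}|a(t,x,u)-a(t,x,u')|\le2|b|_\infty\sqrt{T/c_\sigma}.
\]

\begin{hyp}\label{hyp:wellposed}(Well-posedness and finite value).
For at least one control $\nu$, the martingale problem has exactly one solution $\P^\nu$, and $H(\Q|\P^\nu)<+\infty$ for some $\Q\in\shk$.
\end{hyp}

\begin{hyp}\label{hyp:MVI}(MVI).
For every $(t,x,\delta)\in[0,T]\times\R^d\times\R^d$, the set $\scrs(t,x,\delta)$ of those $\bar u\in\U$ which verify
\begin{equation}\label{eq:MVI}
\epsilon f(t,x,u)-\epsilon f(t,x,\bar u)+\big(a(t,x,\bar u)-\delta\big)\cdot\big(a(t,x,u)-a(t,x,\bar u)\big)\ge0\quad\text{for all }u\in\U
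\end{equation}
is non-empty.
\end{hyp}

These three hypotheses are in force from now on. Suppose that a law solves the martingale problem with a drift $\sigma h$, where $h$ is bounded. The integral $B$ of $\sigma^{-1}$ against the continuous martingale part of $X$ is then a Brownian motion. By Girsanov's theorem (Theorem III.3.24 in \cite{JS}), the density $\she(h'-h,B)$ turns this law into a solution with drift $\sigma h'$, for any bounded $h'$. The initial law and the compensator of the jumps are unchanged, and the operation is reversible. Hence the problem with zero drift has a unique solution $\P^\circ$. If $W$ denotes its Brownian motion, then $\P^\nu=\she(a^\nu,W)\P^\circ$ is the unique solution for every control $\nu$.

Let $\shd:=\{\Q:H(\Q|\P^\circ)<+\infty\}$. By \eqref{eq:change}, $H(\Q|\P^\nu)$ is finite if and only if $\Q\in\shd$. For $\Q\in\shd$ we fix a version $\alpha^\Q$ of the process such that $W^\Q:=W-\int_0^\cdot\alpha^\Q_tdt$ is a $\Q$-Brownian motion. In the notation of \cite{BOR}, $\alpha^\Q=\sigma^{-1}\beta^\Q$. We write $I:=\epsilon\shj_\epsilon$ and $I^*:=\epsilon\shj^*_\epsilon$. Lemma \ref{lem:girsanov} gives
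\begin{equation}\label{eq:I}
I(\Q,\nu)=R(\Q)+\E^\Q\Big[\int_0^T\Big(\epsilon f(t,X_t,\nu_t)+\tfrac12|\alpha^\Q_t-a^\nu_t|^2\Big)dt\Big],\qquad\Q\in\shd,
\end{equation}
where $R(\Q):=H(\Q|\P^\circ)-\frac12\|\alpha^\Q\|_\Q^2\ge0$ does not depend on $\nu$. This term accounts for the jumps and the initial law, and vanishes when $\Q=\she(h,W)\P^\circ$ with $h$ bounded. If $\Q,\Q'\in\shd$ and $H(\Q|\Q')<+\infty$, then Lemma \ref{lem:girsanov} applies with
\begin{equation}\label{eq:gamma}
\P=\Q',\qquad B=W^{\Q'},\qquad\gamma=\alpha^\Q-\alpha^{\Q'}.
\end{equation}

\begin{remark}\label{rmk:hyp}
\begin{enumerate}
\item Hypothesis \ref{hyp:bounded} gathers Hypotheses 3.1 and 3.4 of \cite{BOR}. Hypothesis \ref{hyp:MVI} is their Hypothesis 4.2, written at the point $\sigma\delta$. By the above discussion, Hypothesis \ref{hyp:wellposed} follows from Properties (Min) and (Selec) in their Stability Condition. Our assumptions are thus implied by those of Theorem 4.9 in \cite{BOR}.
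\item Hypothesis \ref{hyp:MVI} holds when $\U$ is compact, $b,f$ are continuous and the sets $\{(b(t,x,u),z):u\in\U,\ z\ge f(t,x,u)\}$ are convex, see Lemma 5.4 in \cite{BOR}. In spite of Lemma 5.6 there, a drift linear in $u$ is not sufficient. For $\U=[-1,1]$, $a=u$, $f=1-u^2$ and $\delta=0$, every $\bar u$ violates \eqref{eq:MVI} at $u=1$ or at $u=-1$.
\end{enumerate}
\end{remark}

\subsection{Minimization with respect to the measure}

Let $\nu$ be a control, $Y^\nu:=\int_0^Tf(t,X_t,\nu_t)dt$ and $\Phi(\nu):=\inf_{\Q\in\shk}I(\Q,\nu)$. Let $\Pi$ be the probability measure proportional to $e^{-\epsilon Y^\nu}\P^\nu$, so that $I(\cdot,\nu)$ and $H(\cdot|\Pi)$ differ by a constant. We denote by $\Q(\nu)$ the measure $\Q^\Pi$ of Theorem \ref{th:projection}, and we set $s(\nu):=\Phi(\nu)-I(\Q(\nu),\nu)$. The quantity $s(\nu)$ only serves to treat sets $\shk$ which are not closed.

\begin{lemma}\label{lem:three}(Three points property).
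Let $\nu,\nu'$ be controls. Then $\Q(\nu)\in\shd$, $s(\nu)\ge0$ and
\begin{align}
\Phi(\nu)+H(\Q|\Q(\nu))&\le I(\Q,\nu)\quad\text{for all }\Q\in\shk,\label{eq:three}\\
\Phi(\nu')+H(\Q(\nu)|\Q(\nu'))&\le I(\Q(\nu),\nu')+s(\nu).\label{eq:threebis}
\end{align}
If the infimum $\Phi(\nu)$ is attained, then $\Q(\nu)$ is the unique minimizer and $s(\nu)=0$. This is the case when $\shk$ is closed in total variation.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:three} is Theorem \ref{th:projection}. By Pinsker's inequality it implies that every minimizing sequence $(\Q_n)$ for $\Phi(\nu)$ converges to $\Q(\nu)$ in total variation. Lower semicontinuity gives $I(\Q(\nu),\nu)\le\Phi(\nu)$. This proves everything except \eqref{eq:threebis}.

For $\Q\in\shd$ we have $I(\Q,\nu')-I(\Q,\nu)=\E^\Q[\xi]$, where $\xi:=\log(d\P^\nu/d\P^{\nu'})+\epsilon(Y^{\nu'}-Y^\nu)$ has exponential moments of all orders under $\P^\nu$. The entropies $H(\Q_n|\P^\nu)$ are bounded. We apply \eqref{eq:DV} to $\lambda|\xi|\mathbf 1_{\{|\xi|>M\}}$ and let first $M$, then $\lambda$, tend to infinity. This shows that $\sup_n\E^{\Q_n}[|\xi|\mathbf 1_{\{|\xi|>M\}}]\to0$ as $M\to\infty$. Hence $\E^{\Q_n}[\xi]\to\E^{\Q(\nu)}[\xi]$, that is $I(\Q_n,\nu')\to I(\Q(\nu),\nu')+s(\nu)$. It remains to take the lower limit in \eqref{eq:three}, written for $\nu'$ and $\Q_n$.
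\end{proof}

\subsection{Minimization with respect to the control}

The first item below is the firm nonexpansiveness of a proximal map. The second one is the pointwise inequality behind Lemma 4.12 in \cite{BOR}, in which we retain a square that is discarded there.

\begin{lemma}\label{lem:pointwise}
Fix $(t,x)$ and omit it from the notation. Let $\bar u\in\scrs(\delta)$ and $\bar u'\in\scrs(\delta')$.
\begin{enumerate}
\item $|a(\bar u)-a(\bar u')|^2\le(a(\bar u)-a(\bar u'))\cdot(\delta-\delta')$. In particular $|a(\bar u)-a(\bar u')|\le|\delta-\delta'|$.
\item For all $u\in\U$ and $\alpha\in\R^d$,
\[
\epsilon f(\bar u)+\tfrac12|\alpha-a(\bar u)|^2\le\epsilon f(u)+\tfrac12|\alpha-a(u)|^2+\tfrac12|\delta-\alpha|^2-\tfrac12\big|\delta-a(\bar u)-\alpha+a(u)\big|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, add \eqref{eq:MVI} for $\bar u$ tested at $\bar u'$ to \eqref{eq:MVI} for $\bar u'$ tested at $\bar u$. In item 2, expanding the squares shows that the right-hand side minus the left-hand side equals the left-hand side of \eqref{eq:MVI}.
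\end{proof}

Taking $\alpha=\delta$ in item 2, we see that $\bar u$ minimizes $\epsilon f+\frac12|\delta-a|^2$, and that all minimizers share the same values of $a$ and $f$. So $\scrs(t,x,\delta)$ is the set of minimizers of a Borel function, and Theorem \ref{th:selection} provides a universally measurable selector. Given a progressively measurable process $\delta$, this selector agrees with a Borel map almost everywhere for the image of $dt\otimes d\P^\circ$ by $(t,X_t,\delta_t)$. Therefore there is a control $\nu$ with $\nu_t\in\scrs(t,X_t,\delta_t)$, $dt\otimes d\P^\circ$-a.e. We then write $\nu\in\scrs[\delta]$. Integrating item 2 and using \eqref{eq:I}, we obtain the following.

\begin{coro}\label{cor:four}(Four points property with remainder).
Let $\nu\in\scrs[\delta]$ and $\Q\in\shd$ with $\|\delta\|_\Q<+\infty$. For every control $u$,
\begin{equation}\label{eq:four}
I(\Q,\nu)\le I(\Q,u)+\tfrac12\|\delta-\alpha^\Q\|_\Q^2-\tfrac12\|\delta-a^\nu-\alpha^\Q+a^u\|_\Q^2.
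\end{equation}
In particular every $\nu\in\scrs[\alpha^\Q]$ minimizes $I(\Q,\cdot)$.
\end{coro}

\section{Inertial minimization of the entropy penalized functional}\label{sec:min}

By Section \ref{sec:pen}, each step of the construction below can be carried out.

\begin{procedure}\label{proc}
Let $\nu^0$ be any control. For $k\ge1$, proceed as follows.
\begin{enumerate}
\item Set $\Q^k:=\Q(\nu^{k-1})$ and $\alpha^k:=\alpha^{\Q^k}$.
\item Choose $u^k\in\scrs[\alpha^k]$ and set $a^k:=a^{u^k}$. By convention $a^0:=a^1$.
\item Set $v^k:=a^k-a^{k-1}$ and $p^k_t:=(1-4\sqrt T|v^k_t|)^+v^k_t$. Choose $\nu^k\in\scrs[\alpha^k+p^k]$.
\end{enumerate}
\end{procedure}

Procedure 4.7 of \cite{BOR} corresponds to the choice $p^k=0$, $\nu^k=u^k$.

\begin{theorem}\label{th:main}
Assume Hypotheses \ref{hyp:bounded}, \ref{hyp:wellposed} and \ref{hyp:MVI}, and let $(\Q^k,u^k)_{k\ge1}$ be given by Procedure \ref{proc}. There is a numerical constant $c$ such that, for every $k\ge1$, both $\shj_\epsilon(\Q^k,u^k)$ and $\inf_{\Q\in\shk}\shj_\epsilon(\Q,u^k)$ are at most
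\begin{equation}\label{eq:main}
\shj^*_\epsilon+c\Big(\frac{e^{48\Lambda^2}}{\epsilon k^2}+\frac{T|f|_\infty+\shj^*_\epsilon}{k^3}\Big).
\end{equation}
Moreover $\Q^k\in\shk$ whenever the infimum $\Phi(\nu^{k-1})$ is attained, in particular when $\shk$ is closed in total variation.
\end{theorem}

We prepare the proof with some notations and two lemmas. Set
\[
F_k:=I(\Q^k,u^k)+s(\nu^{k-1}),\qquad E_k:=F_k-I^*+\tfrac12\|p^k\|_{\Q^k}^2.
\]
By \eqref{eq:threebis} and the last statement of Corollary \ref{cor:four},
\begin{equation}\label{eq:sandwich}
I^*\le\Phi(u^k)\le F_k\le\Phi(\nu^{k-1}).
\end{equation}
So the energy $E_k$ is non-negative, and it is enough to bound it. Let $\tau:=1/(4\sqrt T)$ and let $w^k_t$ be the projection of $v^k_t$ on the closed ball of center $0$ and radius $\tau$. Then $p^k=(1-|w^k|/\tau)w^k$. We put
\[
V_k:=\int_0^T|w^k_t|^2dt\le\frac1{16},\qquad S_k:=\E^{\Q^k}\big[V_k^{3/2}\big].
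\]

\begin{lemma}\label{lem:energy}(Dissipation).
For every $k\ge2$, $E_k+S_k\le E_{k-1}$.
\end{lemma}

\begin{proof}
We use \eqref{eq:sandwich}, then \eqref{eq:threebis}, then \eqref{eq:four} with $(\Q,u)=(\Q^{k-1},u^{k-1})$:
\begin{equation}\label{eq:descent}
F_k+H(\Q^{k-1}|\Q^k)\le I(\Q^{k-1},\nu^{k-1})+s(\nu^{k-2})\le F_{k-1}+\tfrac12\|p^{k-1}\|_{\Q^{k-1}}^2.
\end{equation}
In particular the entropy on the left is finite. It remains to prove that
\begin{equation}\label{eq:kinetic}
H(\Q^{k-1}|\Q^k)\ge\tfrac12\|p^k\|_{\Q^k}^2+S_k.
\end{equation}
We drop the index $k$ in $v,w,p,V,S$. By Lemma \ref{lem:pointwise} item 1, $v\cdot(\alpha^k-\alpha^{k-1})\ge|v|^2$. Since $w$ is $v$ multiplied by a factor in $[0,1]$, we also have $w\cdot(\alpha^k-\alpha^{k-1})\ge|w|^2$. Let $\tilde\Q:=\she(-w,W^{\Q^k})\Q^k$. By \eqref{eq:change} and \eqref{eq:gamma},
\begin{align*}
H(\Q^{k-1}|\Q^k)&=H(\Q^{k-1}|\tilde\Q)+\langle w,\alpha^k-\alpha^{k-1}\rangle_{\Q^{k-1}}-\tfrac12\|w\|_{\Q^{k-1}}^2\\
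&\ge H(\Q^{k-1}|\tilde\Q)+\E^{\Q^{k-1}}[V/2]\ \ge\ -\log\E^{\tilde\Q}[e^{-V/2}]\ \ge\ \E^{\tilde\Q}[1-e^{-V/2}],
\end{align*}
where the second inequality is \eqref{eq:DV}.

In the rest of the proof, expectations are taken under $\Q^k$. Let $M:=\int_0^\cdot w_t\cdot dW^{\Q^k}_t$. We have $d\tilde\Q/d\Q^k=e^{-M_T-V/2}\ge1-|M_T|-V/2$ and $V/2-V^2/8\le1-e^{-V/2}\le V/2$. Hence
\[
H(\Q^{k-1}|\Q^k)\ge\tfrac12\E[V]-\tfrac12\E[|M_T|V]-\tfrac38\E[V^2].
\]
It\^o's formula, the submartingale property of $|M|$ and H\"older's inequality give
\[
\E[|M_T|^3]=3\E\Big[\int_0^T|M_t||w_t|^2dt\Big]\le3\E[|M_T|V]\le3\E[|M_T|^3]^{1/3}S^{2/3}.
\]
Thus $\E[|M_T|^3]^{1/3}\le\sqrt3S^{1/3}$ and $\E[|M_T|V]\le\sqrt3S$. Besides $\E[V^2]\le S/4$. As $\frac{\sqrt3}2+\frac3{32}<1$, we get
\begin{equation}\label{eq:kin2}
H(\Q^{k-1}|\Q^k)\ge\tfrac12\E[V]-S.
\end{equation}
Finally $|p|^2\le|w|^2-4\sqrt T|w|^3$, and $\sqrt T\int_0^T|w_t|^3dt\ge V^{3/2}$ by Jensen's inequality. So $\frac12\|p\|^2_{\Q^k}\le\frac12\E[V]-2S$. Together with \eqref{eq:kin2}, this is \eqref{eq:kinetic}.
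\end{proof}

We now compare the iterates with a competitor $(\Q,u)$, where $\Q\in\shk\cap\shd$ and $u$ is a control. The entropy $h_k:=H(\Q|\Q^k)$ is finite by \eqref{eq:three}. We split the difference of the drifts as
\[
\alpha^k-\alpha^\Q=y^k+e^k,\qquad y^k:=a^k-a^u,\qquad|y^k|\le\Lambda/\sqrt T,
\]
and we define
\[
m_k:=\tfrac12\|y^k\|_\Q^2\le\tfrac12\Lambda^2,\qquad\hat\Q^k:=\she(-y^k,W^{\Q^k})\Q^k,\qquad D_k:=H(\Q|\hat\Q^k).
\]
We have no bound on the moments of order greater than one of $d\Q/d\Q^k$. The measure $\hat\Q^k$ serves as an intermediary: its density with respect to $\Q^k$ has bounded moments, while $D_k$ is controlled by the remainder in \eqref{eq:four}. Lemma \ref{lem:girsanov} gives $D_k=h_k+\frac12\|e^k\|_\Q^2-\frac12\|y^k+e^k\|_\Q^2$ and $h_k\ge\frac12\|y^k+e^k\|_\Q^2$. Consequently
\begin{equation}\label{eq:Dk}
h_k-m_k=D_k+\langle y^k,e^k\rangle_\Q,\qquad\tfrac12\|e^k\|_\Q^2\le D_k,\qquad|\langle y^k,e^k\rangle_\Q|\le\Lambda\sqrt{2D_k}.
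\end{equation}

\begin{lemma}\label{lem:distance}(Comparison with a competitor).
Let $\kappa:=\max(1,4\Lambda)$ and $A:=6e^{\kappa^2}$. For every $k\ge1$,
\begin{equation}\label{eq:distance}
F_{k+1}-I(\Q,u)+\tfrac14D_k\le h_k-h_{k+1}+m_k-m_{k-1}+AS_k^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ in $y,e,v,w,p$. Let $z:=a^{\nu^k}-a^k$. By Lemma \ref{lem:pointwise} item 1, $|z|\le|p|$. From \eqref{eq:sandwich}, \eqref{eq:three} and \eqref{eq:four} with $\delta=\alpha^k+p$, we obtain
\begin{equation}\label{eq:basic}
F_{k+1}+h_{k+1}-I(\Q,u)\le\tfrac12\|y+e+p\|_\Q^2-\tfrac12\|e+p-z\|_\Q^2.
\end{equation}
The integrand on the right equals $\frac12|y|^2+y\cdot e+y\cdot p+z\cdot e+z\cdot p-\frac12|z|^2$. We have $z\cdot e\le\frac14|e|^2+|p|^2$ and $z\cdot p-\frac12|z|^2\le\frac12|p|^2$. So \eqref{eq:Dk} yields
\begin{equation}\label{eq:step1}
F_{k+1}+h_{k+1}-I(\Q,u)\le h_k-\tfrac12D_k+\langle y,p\rangle_\Q+\tfrac32\|p\|_\Q^2.
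\end{equation}
Since $v=y^k-y^{k-1}$, we have $\langle y,v\rangle_\Q=m_k-m_{k-1}+\frac12\|v\|_\Q^2$. Both $|y|$ and $|v|$ are at most $\Lambda/\sqrt T\le\kappa\tau$. It follows that
\[
|p|\le|w|,\qquad|v|\le\kappa|w|,\qquad|y\cdot(p-v)|\le|y||v||w|/\tau\le\kappa^2|w|^2.
\]
Inserting these bounds in \eqref{eq:step1}, we get
\begin{equation}\label{eq:step2}
F_{k+1}-I(\Q,u)+\tfrac12D_k\le h_k-h_{k+1}+m_k-m_{k-1}+3\kappa^2\E^\Q[V_k].
\end{equation}

We transfer the last expectation to $\hat\Q^k$, then to $\Q^k$. The variable $Y:=12\kappa^2V_k$ takes its values in $[0,3\kappa^2/4]$, so $e^Y-1\le e^{3\kappa^2/4}Y$. By \eqref{eq:DV},
\[
3\kappa^2\E^\Q[V_k]\le\tfrac14D_k+\tfrac14\log\E^{\hat\Q^k}[e^Y]\le\tfrac14D_k+3\kappa^2e^{3\kappa^2/4}\E^{\hat\Q^k}[V_k].
\]
Since $\she(-y,W^{\Q^k})^3\le e^{3\Lambda^2}\she(-3y,W^{\Q^k})$, H\"older's inequality gives
\[
\E^{\hat\Q^k}[V_k]\le e^{\Lambda^2}S_k^{2/3}\le e^{\kappa^2/16}S_k^{2/3}.
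\]
As $3\kappa^2e^{13\kappa^2/16}\le6e^{\kappa^2}$, \eqref{eq:distance} follows from \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The last statement is contained in Lemma \ref{lem:three}. The bound is obtained in three steps.
\begin{enumerate}
\item \emph{Initial values.} Let $\Gamma:=I^*+\Lambda^2+\epsilon T|f|_\infty$. By \eqref{eq:I}, every competitor verifies $I(\Q,\nu^0)\le2I(\Q,u)+\Lambda^2+\epsilon T|f|_\infty$. Since $p^1=0$, \eqref{eq:sandwich} and \eqref{eq:three} give
\begin{equation}\label{eq:initial}
E_1+h_1\le I(\Q,\nu^0)-I^*\le\Gamma+2\big(I(\Q,u)-I^*\big).
\end{equation}
In particular $E_1\le\Gamma$.

\item \emph{Summation by parts.} Fix an integer $n\ge16$. Let $\chi(r):=(r+16)(1-r/n)$ and $\phi:=\chi^2$, and write $\chi_k,\phi_k$ for their values at $k$. On $[0,n]$ we have $0\le\chi\le n$, $|\chi'|\le2$ and $\phi''\ge-4\chi/n\ge-4$. For $1\le k\le n-1$ we also have $\frac{16}{17}\chi_k\le\chi_{k-1}\le2\chi_k$. For such $k$, therefore,
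\begin{equation}\label{eq:weights}
\phi_k-\phi_{k-1}\le\tfrac18\phi_k,\qquad|\phi_k-\phi_{k-1}|\le6\chi_k,\qquad\phi_{k+1}-2\phi_k+\phi_{k-1}\ge-4.
\end{equation}
As $\phi_0=256$, $\phi_n=0$ and $h_n,m_0\ge0$,
\begin{multline*}
\sum_{k=1}^{n-1}\phi_k(h_k-h_{k+1}+m_k-m_{k-1})\\
\le256h_1+\sum_{k=1}^{n-1}\Big[(h_k-m_k)(\phi_k-\phi_{k-1})-m_k(\phi_{k+1}-2\phi_k+\phi_{k-1})\Big].
\end{multline*}
By \eqref{eq:Dk} and \eqref{eq:weights}, the bracket is at most
\[
\tfrac18\phi_kD_k+6\Lambda\chi_k\sqrt{2D_k}+2\Lambda^2\le\tfrac14\phi_kD_k+146\Lambda^2.
\]
We multiply \eqref{eq:distance} by $\phi_k$ and sum over $k$. The terms in $D_k$ cancel, and the competitor only remains through $I(\Q,u)$ and $h_1$. Letting $I(\Q,u)$ tend to $I^*$ and using \eqref{eq:initial}, we find
\begin{equation}\label{eq:summed}
\sum_{k=1}^{n-1}\phi_k(F_{k+1}-I^*)\le256\Gamma+146\Lambda^2n+A\sum_{k=1}^{n-1}\phi_kS_k^{2/3}.
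\end{equation}

\item \emph{Conclusion.} Let $\Theta:=\sum_{k=1}^nk^2E_k$. We have $S_1=0$, so Lemma \ref{lem:energy} gives
\[
\sum_{k=1}^nk^3S_k\le\sum_{k=2}^nk^3(E_{k-1}-E_k)\le8E_1+\sum_{k=2}^{n-1}\big((k+1)^3-k^3\big)E_k\le8\Theta.
\]
By H\"older's inequality, $\sum_{k=1}^nk^2S_k^{2/3}\le4n^{1/3}\Theta^{2/3}$. Moreover $\phi_k\le289k^2$ and $E_{k+1}\le F_{k+1}-I^*+\frac12S_{k+1}^{2/3}$. As $A\ge1$, \eqref{eq:summed} implies
\[
\sum_{k=1}^{n-1}\phi_kE_{k+1}\le c\big(\Gamma+\Lambda^2n+An^{1/3}\Theta^{2/3}\big).
\]
If $2\le j\le n$ and $k=\lfloor j/2\rfloor$, then $j^2\le16\phi_k$, and $E_j\le E_{k+1}$ because the energy is non-increasing. Hence $\Theta\le E_1+32\sum_{k=1}^{n-1}\phi_kE_{k+1}$, and so
\[
\Theta\le c\big(\Gamma+\Lambda^2n+An^{1/3}\Theta^{2/3}\big).
\]
By Young's inequality, $\Theta\le c(\Gamma+(\Lambda^2+A^3)n)$. On the other hand $\Theta\ge n^3E_n/3$, again by monotonicity. Since $\kappa^2\le1+16\Lambda^2$, we conclude that
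\[
E_n\le c\Big(\frac{e^{48\Lambda^2}}{n^2}+\frac{I^*+\epsilon T|f|_\infty}{n^3}\Big).
\]
For $n<16$ the same bound follows from $E_n\le\Gamma$. Both $I(\Q^n,u^n)$ and $\Phi(u^n)$ are at most $F_n\le I^*+E_n$. Dividing by $\epsilon$ gives \eqref{eq:main}.\qedhere
\end{enumerate}
\end{proof}

We return to Problem \eqref{eq:original}. Following Definition 3.13 in \cite{BOR}, a control $u$ is an $(\epsilon_1,\epsilon_2)$-\emph{approximate solution} if $\inf_{\Q\in\shk}H(\Q|\P^u)\le\epsilon_1$ and $J(u)\le J^*+\epsilon_2$.

\begin{coro}\label{cor:original}
Assume that Problem \eqref{eq:original} is feasible. Let $k\ge1$ and assume the hypotheses of Theorem \ref{th:main} with $\epsilon=1/k$. Then $u^k$ is a $(C/k,C/k)$-approximate solution, where $C$ only depends on $\Lambda$ and $T|f|_\infty$.
\end{coro}

\begin{proof}
Feasibility gives $\shj^*_\epsilon\le J^*\le T|f|_\infty$, so $\Phi(u^k)\le\epsilon(J^*+C/k)$ by Theorem \ref{th:main}. As $f\ge0$, we have $\inf_\shk H(\cdot|\P^{u^k})\le\Phi(u^k)$. For any control $u$, \eqref{eq:DV} and Hoeffding's lemma give
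\[
\Phi(u)\ge-\log\E^{\P^u}[e^{-\epsilon Y^u}]\ge\epsilon J(u)-\epsilon^2T^2|f|_\infty^2/8 .
\]
Both bounds follow, after enlarging $C$.
\end{proof}

\section{Examples and optimality of the rate}\label{sec:ex}

\subsection{The Markovian setting}

The sets $\shk=\shp(\Omega)$ and $\shk=\{\Q:\Q_T=\eta_T\}$ are closed in total variation. So are the sets defined by any family of prescribed marginals, or of inequalities $\E^\Q[\psi]\le0$ with $\psi$ bounded from below. In all these cases, with or without jumps, Theorem \ref{th:main} gives iterates $\Q^k\in\shk$.

Steps 2 and 3 of Procedure \ref{proc} act pointwise. Suppose that $\alpha^{\Q(\nu)}$ can be chosen as a function of $(t,X_t)$ whenever $\nu$ is one. If $\nu^0$ is Markovian, then by induction so are all the controls $u^k$ and $\nu^k$. Under Hypothesis 5.10 of \cite{BOR}, this property is established in their Lemma 5.13 for $\shk=\shp(\Omega)$, and in their Lemma 5.15 for a prescribed terminal law and $L=0$.

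\subsection{The procedure without inertia}

In the examples below $d=2$, $T=1$, $\sigma=I_2$, $L=0$ and $\eta_0=\delta_0$. Thus $\P^\circ$ is the Wiener measure and $W=X=(X^{(1)},X^{(2)})$. The set $\U$ is compact and convex and $b,f$ are affine in $u$, so Hypothesis \ref{hyp:MVI} holds. Item 1 below is the usual argument of \cite{CT,LAF,BOR0}, and is included for comparison.

\begin{prop}\label{prop:plain}
Consider the procedure of \cite{BOR}, that is $p^k=0$ and $\nu^k=u^k$.
\begin{enumerate}
\item In the setting of Theorem \ref{th:main}, $\shj_\epsilon(\Q^k,u^k)-\shj^*_\epsilon\le\Gamma/(\epsilon k)$, where $\Gamma=\Lambda^2+\epsilon(T|f|_\infty+\shj^*_\epsilon)$.
\item For each $k\ge1$ there is a problem with $f=0$, $\Lambda=2$, $\shj^*_\epsilon=0$ and a prescribed Gaussian terminal law for which $\shj_\epsilon(\Q^k,u^k)\ge1/(4e\epsilon k)$ when $\nu^0=0$.
\end{enumerate}
\end{prop}

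\begin{proof}
Inequalities \eqref{eq:descent}, \eqref{eq:basic} and \eqref{eq:initial} remain valid with $p^k=0$. The first one shows that $(F_k)$ is non-increasing, and the second one gives $F_{j+1}-I(\Q,u)\le h_j-h_{j+1}$. Hence $k(F_k-I(\Q,u))\le F_1-I(\Q,u)+h_1$, and item 1 follows from \eqref{eq:initial}.

For item 2, let $\iota(t)=1$ if $t\le1/2$ and $\iota(t)=-1$ otherwise. Take $\vartheta\in\,]0,\pi/2[$ and
\[
\U=[-1,1],\qquad b(t,x,u)=u\,(\iota(t)\cos\vartheta,\sin\vartheta),\qquad\eta_T=\mathcal N((0,\sin\vartheta),I_2).
\]
The control $u\equiv1$ is feasible, so $\shj^*_\epsilon=0$. For a constant control $u$, the measure $\Q(u)$ has density $(d\eta_T/d\P^u_T)(X_T)$ with respect to $\P^u$. It is thus obtained by adding the constant drift $(0,(1-u)\sin\vartheta)$. Step 2 projects on the segment $b(t,x,\U)$, which gives $1-u^j=\cos^{2j}\vartheta$. By \eqref{eq:I},
\[
I(\Q^k,u^k)=\tfrac12\sin^2\vartheta\,\cos^{4k-2}\vartheta .
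\]
For $\sin^2\vartheta=1/(2k)$ this is at least $1/(4ek)$.
\end{proof}

With item 1 in place of Theorem \ref{th:main}, the proof of Corollary \ref{cor:original} only gives the accuracy $k^{-1/2}$, obtained for $\epsilon=k^{-1/2}$.

\subsection{Lower bounds for general methods}

\begin{definition}\label{def:method}(Method).
A method is a deterministic rule which knows all the data except $\shk$. It selects a control $\nu^0$. For $j\ge1$, it receives $\Q^j=\Q(\nu^{j-1})$ and selects a control $\nu^j$ as an arbitrary function of $\Q^1,\dots,\Q^j$.
\end{definition}

Both procedures considered above are methods. The controls may be path-dependent, and the computations between two calls are not restricted.

\begin{theorem}\label{th:lower}
Let $k\ge1$. For each of the following two problems and for every method, there is a set $\shk$ defined in $\shd$ by $k$ expectation constraints with the following properties. The measures $\Q^1,\dots,\Q^k$ belong to $\shk$, and the stated inequality holds for every convex combination $\Q$ of them and every control $u$.
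\begin{enumerate}
\item For $\U=[-1,1]$, $b=(u,u)$, $f=0$ and any $\epsilon>0$, we have $\Lambda^2=8$, $\shj_\epsilon^*=0$ and
\[
\shj_\epsilon(\Q,u)\ge\frac1{16\epsilon k^2}.
\]
The constraints only involve the means of the marginals.
\item For $\epsilon=1$, $\U=[0,2]\times[-\varrho,\varrho]$, $b=u$, $f=2-u^{(1)}$ and a suitable $\varrho$ depending only on $k$, we have $\Lambda^2\le32\log k+c$, $\shj_1^*\le3/2$ and
\[
\shj_1(\Q,u)-\shj^*_1\ge\frac1{4k}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A control produced after $k-1$ calls can be regarded as $\nu^{k-1}$. Its value $\inf_{\shk}\shj_\epsilon(\cdot,\nu^{k-1})=\shj_\epsilon(\Q^k,\nu^{k-1})$ then obeys the same lower bounds. By item 1, the order $1/(\epsilon k^2)$ in \eqref{eq:main} is optimal. By item 2, the factor $e^{48\Lambda^2}$ cannot be replaced by $o(e^{\Lambda^2/32})$. We have not tried to match the two exponents.
\end{remark}

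The proof uses the resisting oracle technique of Nemirovski and Yudin \cite{NY}. Item 1 relies on a chain with small tolerances, as in \cite{WS}. Item 2 relies on staggered thresholds, as in \cite{GN}, and is a counterpart for Problem \eqref{eq:penalized} of the obstruction found in \cite{AO}.

\begin{proof}[Proof of Theorem \ref{th:lower}]
In both cases we build random variables $G_1,\dots,G_k$ and set
\[
\shk_j:=\{\Q\in\shd:\E^\Q[G_i]\ge0\text{ for }i\le j\},\qquad\shk:=\shk_k.
\]
We choose $G_j$ once $\nu^{j-1}$ is known, and answer with the minimizer $\Q^j$ of $I(\cdot,\nu^{j-1})$ on $\shk_j$. We will ensure that $\Q^j\in\shk$. Since $\shk\subset\shk_j$, each answer is then the correct one for $\shk$.

\emph{Item 1.} Cut $[0,1]$ into $k$ intervals of equal length. Let $(r_{i,n})_{n\ge1}$ be the Rademacher functions of the $i$-th interval, with values $\pm1$ on it and $0$ elsewhere. Under $\P^\circ$ the variables
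\[
\xi_{i,n}:=k\int_0^1r_{i,n}\,dX^{(1)},\qquad\zeta_{i,n}:=k\int_0^1r_{i,n}\,dX^{(2)}
\]
are independent with law $\mathcal N(0,k)$. Each of them is a finite linear combination of values of $X$. Let $\eta:=1/(4k)$. Given indices $n_i$, we write $\xi_i,\zeta_i$ for $\xi_{i,n_i},\zeta_{i,n_i}$ and we define
\[
G_1:=\xi_1-1,\qquad G_i:=\xi_i-\zeta_{i-1}+2\eta\quad(i\ge2).
\]
We claim that, for all sufficiently large $n_j$,
\begin{equation}\label{eq:hidden}
|\E^{\Q^l}[\xi_j]|\le\eta\ \text{ for }l<j,\qquad|\E^{\Q^l}[\zeta_j]|\le\eta\ \text{ for }l\le j.
\end{equation}
For $l<j$ the measure $\Q^l$ is already fixed. The two expectations are then the coordinates of $k\int_0^1r_{j,n_j}(t)\E^{\Q^l}[\alpha^{\Q^l}_t]dt$, which tends to $0$ by Bessel's inequality.

For $l=j$ we apply Lemma \ref{lem:finite}, taking for $\Q'$ the Wiener measure with drift $(2\sum_{i\le j}r_{i,n_i},0)$, and $C=5$. It shows that, when $n_j=n$,
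\[
\E^{\Q^j}[\zeta_j]=\E^{\P^\circ}\Big[\frac{d\P^{\nu^{j-1}}}{d\P^\circ}Z_n\Big],\qquad Z_n:=e^{\lambda_n\cdot(G_1,\dots,G_j)+\theta_n}\zeta_{j,n},
\]
where $\lambda_n$ and $\theta_n$ are deterministic and bounded uniformly in $n$. The sequence $(\zeta_{j,n})_n$ is independent of all the variables which occur in the exponentials. So $(Z_n)$ is orthogonal and bounded in $L^2(\P^\circ)$, and tends weakly to $0$. The density in front of $Z_n$ is square integrable, which proves the claim.

By \eqref{eq:hidden}, $\E^{\Q^l}[G_i]\ge0$ for $i>l$, so $\Q^l\in\shk$. The control $u^*:=\sum_ir_{i,n_i}$ gives mean $1$ to each $\xi_i$ and $\zeta_i$. Hence $\P^{u^*}\in\shk$ and $\shj^*_\epsilon=0$. Let $\Q$ be a convex combination of the answers and write $\alpha^\Q=(\alpha^{(1)},\alpha^{(2)})$. We have $\Q\in\shk$ and $\E^\Q[\zeta_k]\le\eta$, so
\[
\tfrac12=1-2k\eta\le\sum_{i=1}^k\E^\Q[\xi_i-\zeta_i]=k\,\E^\Q\Big[\int_0^1u^*_t(\alpha^{(1)}_t-\alpha^{(2)}_t)dt\Big]\le k\|\alpha^{(1)}-\alpha^{(2)}\|_\Q.
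\]
By \eqref{eq:I}, $I(\Q,u)\ge\frac14\|\alpha^{(1)}-\alpha^{(2)}\|_\Q^2\ge1/(16k^2)$ for every control $u$.

\emph{Item 2.} Let $\Xi:=\exp(21+7|X^{(1)}_1|)$. The drift of $X^{(1)}$ lies in $[0,2]$, so there is a numerical constant $c_0\ge1$ such that $\E^{\P^\nu}[\Xi]\le c_0$ for all $\varrho$ and $\nu$. Set
\[
\eta:=\frac1{4k^2},\qquad N:=\lceil c_0/\eta\rceil,\qquad\varrho:=2\sqrt{\log(2N)}.
\]
Then $\Lambda^2=4+4\varrho^2\le32\log k+c$. Let $r_1,\dots,r_N$ be distinct Rademacher functions on $[0,1]$. Let $O_n$ be the event on which $\int r_ndX^{(2)}>\int r_ldX^{(2)}$ for all $l\neq n$. These $N$ events are disjoint, so we can choose $n_j$ such that $\E^{\P^{\nu^{j-1}}}[\Xi\mathbf 1_{O_{n_j}}]\le\eta$. We define
\[
G_j:=\mathbf 1_{O_{n_j}}+(j-1)\eta-X^{(1)}_1\le2+|X^{(1)}_1|.
\]
We apply Lemma \ref{lem:finite} with $C=7$, the law $\Q'$ being obtained from $\P^{\nu^{j-1}}$ by replacing the first coordinate of the drift with $-1$. It gives $d\Q^j/d\P^{\nu^{j-1}}\le\Xi$, whence $\Q^j(O_{n_j})\le\eta$. The $j$-th constraint now implies $\E^{\Q^j}[X^{(1)}_1]\le j\eta$. So $\Q^j$ verifies all the later constraints.

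For real numbers $u^{(1)},\alpha^{(1)}$ we have $2-u^{(1)}+\frac12(\alpha^{(1)}-u^{(1)})^2\ge\frac32-\alpha^{(1)}$. By \eqref{eq:I}, any convex combination $\Q$ of the answers verifies
\[
I(\Q,u)\ge\tfrac32-\E^\Q[X^{(1)}_1]\ge\tfrac32-\tfrac1{4k}.
\]
On the other hand, let $\Pi_j$ be the Wiener measure with drift $(\frac1{2k},\varrho r_{n_j})$. A union bound gives $\Pi_j(O_{n_j})\ge1-Ne^{-\varrho^2/4}=\frac12$. Therefore $\Q^*:=\frac1k\sum_j\Pi_j$ belongs to $\shk$. If $Z^j$ is the density process of $\Pi_j$, then $\Q^*=\she((\frac1{2k},\omega),W)\P^\circ$, where
\[
\omega_t:=\varrho\,\frac{\sum_jZ^j_t\,r_{n_j}(t)}{\sum_jZ^j_t}\in[-\varrho,\varrho].
\]
With the control $u^*:=(1+\frac1{2k},\omega)$, formula \eqref{eq:I} gives $I^*\le I(\Q^*,u^*)=\frac32-\frac1{2k}$. This proves item 2.
\end{proof}

\appendix
\section{Two computations on the relative entropy}

\begin{proof}[Proof of Lemma \ref{lem:girsanov}]
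Since $\Q\ll\P$, Girsanov's theorem (Theorem III.3.24 in \cite{JS}) and L\'evy's characterization provide $\gamma$. Uniqueness follows from that of the decomposition of a continuous semimartingale. For $h$ bounded we have, $\Q$-a.s.,
\[
\log\she(h,B)=\int_0^Th_t\cdot(dB_t-\gamma_tdt)+\int_0^T\big(h_t\cdot\gamma_t-\tfrac12|h_t|^2\big)dt.
\]
Taking $h=\gamma\mathbf 1_{\{|\gamma|\le n\}}$ and using \eqref{eq:DV}, we get $\frac12\|h\|_\Q^2\le H(\Q|\P)$. Monotone convergence gives the bound on $\gamma$. For any bounded $h$, the above variable is then $\Q$-integrable with mean $\langle h,\gamma\rangle_\Q-\frac12\|h\|_\Q^2$. Subtracting this mean from $H(\Q|\P)$ yields \eqref{eq:change}.
\end{proof}

\begin{lemma}\label{lem:finite}(Finitely many expectation constraints).
Let $G=(G_1,\dots,G_j)$ have exponential moments of all orders under $\P^\circ$, and let $\nu$ be a control. Suppose that some $\Q'\in\shd$ verifies $I(\Q',\nu)\le C$ and $\E^{\Q'}[G_i]\ge1$ for all $i$. Then $I(\cdot,\nu)$ has a unique minimizer on $\{\Q\in\shd:\E^\Q[G_i]\ge0\text{ for }i\le j\}$. Its density with respect to $\P^\nu$ is $\exp(\lambda\cdot G-\epsilon Y^\nu+\theta)$, where $\lambda\in\R_+^j$, $\sum_i\lambda_i\le C$ and $0\le\theta\le C$.
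\end{lemma}

\begin{proof}
The function $\psi(\lambda):=\log\E^{\P^\nu}[\exp(\lambda\cdot G-\epsilon Y^\nu)]$ is finite and smooth, and $\psi(0)\le0$. By \eqref{eq:DV} applied to $\Q'$, we have $\psi(\lambda)\ge\sum_i\lambda_i-C$ on $\R_+^j$. So $\psi$ has a minimizer $\lambda$ on $\R^j_+$, and $\lambda$ and $\theta:=-\psi(\lambda)$ obey the stated bounds. Let $\Q_\lambda\in\shd$ be the corresponding probability measure. The first order conditions read $\E^{\Q_\lambda}[G_i]\ge0$ and $\lambda\cdot\E^{\Q_\lambda}[G]=0$. For $\Q\in\shd$ we have
\[
I(\Q,\nu)=H(\Q|\Q_\lambda)+\lambda\cdot\E^\Q[G]+\theta .
\]
On the constraint set this is at least $\theta$, with equality exactly at $\Q=\Q_\lambda$.
\end{proof}

\end{document}
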